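# ON THE SETS OF LAGRANGE MULTIPLIERS IN MULTIOBJECTIVE PROGRAMMING WITH LOCALLY LIPSCHITZ EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets occur as the cone of Clarke–Fritz John multipliers at a Pareto minimizer of a locally Lipschitz problem, on any Banach space whose dimension exceeds the number of multipliers. Apart from the usual sign restrictions, they are exactly the nonzero closed cones that become convex once the signs attached to the nonsmooth equations are fixed. We also disprove a Gauvin-type theorem of Luu. With $r\geqslant 2$ objectives and $\ell$ equations in dimension $n$, of which $q\geqslant 1$ may be nonsmooth, its hypothesis can be met exactly when $r\leqslant 2^q(n-\ell)$, and each such case has a counterexample. We give a corrected theorem, and a sharp bound on the number of positive objective multipliers when every scalarized problem has a Kuhn–Tucker multiplier.

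*Mathematics Subject Classification:* 90C46, 90C29, 49J52.

*Keywords:* Constraint qualification, bounded multipliers, positive multipliers, Clarke's generalized gradient.

## 1. Introduction

The multipliers of a smooth program form a convex polyhedron. Gauvin [5] proved that, at a local minimizer, this polyhedron is nonempty and bounded exactly when the Mangasarian–Fromovitz condition holds. In multiobjective programming, conditions of this type also serve to give every objective a positive multiplier (see [1], [9], [10]).

Nguyen–Strodiot–Mifflin [12] extend Gauvin's theorem to locally Lipschitz objectives and inequalities, keeping the equations continuously differentiable. Jourani [8] gives sufficient conditions for bounded multipliers in general nondifferentiable programs. Vector problems are treated by Dutta–Lalitha [4] and Durea–Dutta–Tammer [3].

Luu [9] allows all functions to be locally Lipschitz on a Banach space. Under a qualification (CQI), adapted from Chandra–Dutta–Lalitha [1], he shows that at a local Pareto minimizer the multiplier sets $\Lambda_s$ of the scalarized problems are nonempty and bounded. His Theorem 3.2 asserts the converse, with no smoothness assumption on the equations. Under a second qualification (CQII), of Maeda type, he derives a necessary condition for problems with smooth equations.

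Nonsmooth equations make the multiplier inclusion resemble a linear system with interval coefficients. By the work of Oettli–Prager [14] and Oettli [13], the solution set of such a system is convex in each orthant. Jansson [7] shows that, for a square system, a bounded component is the only component. Hladík–Hartman [6] study descriptions of orthantwise convex polyhedral sets by inequalities with absolute values. Lemma 2.1 and Theorem 3.3 below adapt the ideas of [13] and [7], respectively.

Our aim is to find how much of the theory in [9] holds for nonsmooth equations. The main result describes all possible multiplier cones when the dimension is large enough, for any prescribed choice of the functions that are to be smooth. In particular, even under (CQI) and with smooth objectives, $\Lambda_s$ can be homeomorphic to any nonempty compact polyhedron.

Section 2 fixes the notation, and Section 3 proves this description. Section 4 shows that, with at least two objectives and one equation allowed to be nonsmooth, [9, Theorem 3.2] fails in every dimension in which it is not vacuous. A valid replacement is given there. Section 5 determines how many objective multipliers can be made positive when all $\Lambda_s$ are nonempty. It also shows that smoothness of the equations can be removed from [9, Theorem 5.1].

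## 2. Preliminaries

Let $X$ be a real Banach space of dimension $n\in\{1,2,\dots,\infty\}$, and let $C\subset X$ be closed. Let $L,I,J$ be disjoint finite sets with $|L|=r\geqslant1$ and $|J|=\ell$. For locally Lipschitz functions on $X$ we study the problem

$$\text{(MP)}\qquad \min\,(f_k(x))_{k\in L}\quad\text{subject to}\quad g_i(x)\leqslant0\ (i\in I),\quad h_j(x)=0\ (j\in J),\quad x\in C.$$

A feasible point $\overline x$ is a Pareto minimizer if no feasible $x$ satisfies $f(x)\leqslant f(\overline x)$ componentwise and $f(x)\neq f(\overline x)$. Local Pareto minimizers are defined by restricting $x$ to a neighborhood of $\overline x$.

We write $\partial\varphi(\overline x)$, $\varphi^0(\overline x;\cdot)$ and $N_T(C;\overline x)$ for Clarke's generalized gradient, directional derivative and normal cone [2]. The set $\partial\varphi(\overline x)$ is nonempty, convex and weakly\* compact, with support function $\varphi^0(\overline x;\cdot)$, and $\partial(-\varphi)=-\partial\varphi$. The cone $N_T(C;\overline x)$ is convex and weakly\* closed. For convex data these notions agree with those of convex analysis. We call $\varphi$ *smooth at* $\overline x$ if $\partial\varphi(\overline x)$ is a singleton, as it is for continuously differentiable $\varphi$.

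For a feasible $\overline x$, let $I(\overline x)$ be the set of active inequalities, and put

$$p=|I(\overline x)|,\qquad A=L\cup I(\overline x)\cup J,\qquad d=|A|=r+p+\ell.$$

Denote the corresponding functions by $\varphi_a$, $a\in A$. Vectors in $\mathbb R^A$ are written $w=(\tau,\lambda,\mu)$, and we set

$$\Omega=\mathbb R^r_+\times\mathbb R^p_+\times\mathbb R^\ell,\qquad \Phi(w)=\sum_{a\in A}w_a\,\partial\varphi_a(\overline x),\qquad S(w)=\{k\in L:\tau_k>0\}.$$

The *Fritz John cone* and its sections are

$$F(\overline x)=\{w\in\Omega:0\in\Phi(w)+N_T(C;\overline x)\},\qquad \Lambda_s(\overline x)=\{w\in F(\overline x):\tau_s=1\}.$$

Up to the constant coordinate, $\Lambda_s(\overline x)$ is the set so denoted in [9]. It is the Kuhn–Tucker multiplier set for minimizing $f_s$ over

$$Q_s=\{x\text{ feasible}: f_k(x)\leqslant f_k(\overline x)\ (k\neq s)\}.$$

A local Pareto minimizer solves each of these scalar problems locally, so it has $F(\overline x)\neq\{0\}$ by [2, Theorem 6.1.1] and the sum rule. The first qualification of [9] reads

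$$\text{(CQI)}\qquad S(w)=L\quad\text{for every } w\in F(\overline x)\setminus\{0\}.$$

Given $D\subset A$, we say that the problem has *type* $D$ at $\overline x$ if $\varphi_a$ is smooth at $\overline x$ for all $a\notin D$. Put $J_0=D\cap J$, $q=|J_0|$, $|w|_D=\sum_{a\in D}|w_a|$, and

$$\Omega_\sigma=\{w\in\Omega:\sigma_j\mu_j\geqslant0\ (j\in J_0)\},\qquad\sigma\in\{-1,1\}^{J_0}.$$

Two vectors $w,w'$ *conform* if $w_aw'_a\geqslant0$ for all $a\in D$. For a finite family,

$$\Big|\sum_i w^i\Big|_D=\sum_i|w^i|_D\iff\text{the } w^i \text{ conform pairwise}.\tag{2.1}$$

Pairwise conforming vectors of $\Omega$ lie in a common $\Omega_\sigma$.

We shall use three properties of a set $F\subset\Omega$.

- **(F1)** $F$ is a closed cone.
- **(F2)** $F\cap\Omega_\sigma$ is convex for every $\sigma$.
- **(F3)** If $w,w'\in F$, the vectors $w$ and $-w'$ conform, and $w-w'\in\Omega$, then $w-w'\in F$.

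For a cone, (F2) says that sums of pairwise conforming elements of $F$ belong to $F$.

**Lemma 2.1.** *If (MP) has type $D$ at $\overline x$, then $F(\overline x)$ satisfies (F1) and (F2), and also (F3) when $C=X$. Moreover, $w\in F(\overline x)$ whenever $w^i\to w$ in $\Omega$ and*

$$\operatorname{dist}\big(0,\Phi(w^i)+N_T(C;\overline x)\big)\to0.$$

*Proof.* The set $\Phi(w)+N_T(C;\overline x)$ is weakly\* closed, hence norm closed. Since the generalized gradients are bounded, $\Phi(w^i)\to\Phi(w)$ in the Hausdorff distance. This proves the last assertion and (F1).

For a convex set $G$ we have $\alpha G+\beta G=(\alpha+\beta)G$ if $\alpha\beta\geqslant0$ or if $G$ is a singleton. Hence $\Phi(w+w')=\Phi(w)+\Phi(w')$ for conforming vectors. This gives (F2) and, since $\Phi(-w')=-\Phi(w')$, it gives (F3) when $C=X$. □

## 3. The Lagrange multipliers of Problem (MP)

In the next two theorems the index sets and $D\subset A=L\cup I\cup J$ are prescribed, and all inequalities are active. The first says that, without a set constraint, the restrictions found above are the only ones.

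**Theorem 3.1.** *Let $\dim X\geqslant d$ and $F\subset\Omega$. The following are equivalent.*

(a) *$F=F(\overline x)$ at a local Pareto minimizer $\overline x$ of a problem of type $D$ on $X$ with $C=X$.*

(b) *$F$ contains a nonzero vector and satisfies (F1), (F2) and (F3).*

*In (a) one can take all $f_k$ and $g_i$ convex, each $h_j$ convex or concave, and $\overline x=0$ a global Pareto minimizer.*

*Proof.* Section 2 shows that (a) implies (b). Assume (b). The set $F_0=\{w\in F:|w|_D=0\}$ is a convex cone, so $Z=F_0-F_0$ is a subspace. Its elements conform with every vector. Applying (F2) and then (F3) to $(w+z)-z'$, where $w\in F$ and $z,z'\in F_0$, we get

$$(F+Z)\cap\Omega=F.\tag{3.1}$$

We claim that $F+Z$ is closed. Choose $\overline z\in F_0$ such that, for each $a\in L\cup I$, either $\overline z_a>0$ or all elements of $Z$ vanish at $a$. Let $u^i\in F+Z$ converge to $u$. Then $u^i_a\geqslant0$ for those $a\in L\cup I$ with $\overline z_a=0$. As the sequence is bounded, there is $c>0$ with $u^i+c\overline z\in\Omega$ for all $i$. By (3.1) and (F1), $u+c\overline z\in F$, which proves the claim.

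Take a linear map $E:\mathbb R^A\to X^*$ with kernel $Z$, and write $Ew=\sum_aw_ax_a^*$. By the claim, $E(F)$ is a closed cone in the finite-dimensional range of $E$. The formula $\rho(Ew)=|w|_D$ defines a seminorm on this range, and $\rho$ is positive on $E(F)\setminus\{0\}$. Therefore the sets

$$G=\{Ew:w\in F,\ |w|_D=1\},\qquad H=\operatorname{co}\big(G\cup(-G)\cup\{0\}\big)$$

are compact. Let $\psi(x)=\max_{\xi\in H}\langle\xi,x\rangle$.

Fix $w^*\in F\setminus\{0\}$. Put $\epsilon_a=1$ if $w_a^*\geqslant0$ and $\epsilon_a=-1$ otherwise. Put $\chi_a=1$ for $a\in D$ and $\chi_a=0$ otherwise. Define

$$\varphi_a(x)=\langle x_a^*,x\rangle+\epsilon_a\big(\chi_a\psi(x)+\|x\|^2\big),\qquad a\in A.\tag{3.2}$$

These functions vanish at $0$ and have the stated convexity properties. Since $H=-H$,

$$\partial\varphi_a(0)=x_a^*+\chi_aH,\qquad\Phi(w)=Ew+|w|_DH.$$

Thus the problem has type $D$ at $0$, and $F(0)=\{w\in\Omega:Ew\in|w|_DH\}$. This set contains $F$.

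Conversely, let $w\in F(0)$. If $|w|_D=0$, then $w\in Z\cap\Omega\subset F$ by (3.1). Otherwise we may assume $|w|_D=1$. Then $Ew\in H$, so

$$w=\sum_ic_i\eta_iw^i+z-z',$$

where $w^i\in F$, $|w^i|_D=1$, $\eta_i=\pm1$, $c_i>0$, $\sum_ic_i\leqslant1$ and $z,z'\in F_0$. It follows that

$$1=\Big|\sum_ic_i\eta_iw^i\Big|_D\leqslant\sum_ic_i\leqslant1.$$

By (2.1), the vectors $\eta_iw^i$ conform pairwise. Hence (F2) shows that

$$u=z+\sum_{\eta_i=1}c_iw^i\qquad\text{and}\qquad u'=z'+\sum_{\eta_i=-1}c_iw^i$$

belong to $F$. As $u$ and $-u'$ conform, (F3) gives $w=u-u'\in F$. So $F(0)=F$.

Finally, let $x$ be feasible with $f(x)\leqslant f(0)=0$. Since $-Ew^*\in|w^*|_DH$,

$$0\geqslant\sum_aw_a^*\varphi_a(x)=\langle Ew^*,x\rangle+|w^*|_D\,\psi(x)+\|x\|^2\sum_a|w_a^*|\geqslant\|x\|^2\sum_a|w^*_a|.\tag{3.3}$$

Hence $x=0$, and $0$ is a Pareto minimizer. □

With a set constraint, condition (F3) disappears.

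**Theorem 3.2.** *Let $\dim X\geqslant d+1$. A set $F\subset\Omega$ is the Fritz John cone at a local Pareto minimizer of a problem of type $D$ on $X$ if and only if it contains a nonzero vector and satisfies (F1) and (F2). The set $C$ can be taken to be a closed convex cone.*

*Proof.* Only sufficiency remains to be proved. Choose linearly independent functionals $x_0^*$ and $x_a^*$ $(a\in A)$, and put

$$Ew=\sum_aw_ax_a^*,\qquad G_\sigma=\{Ew+|w|_Dx_0^*:w\in F\cap\Omega_\sigma\},\qquad G=\sum_\sigma G_\sigma.$$

Each $G_\sigma$ is a closed convex cone, because $E$ is injective and $|\cdot|_D$ is linear on $\Omega_\sigma$.

By [15, Corollary 9.1.3], a finite sum of closed convex cones in finite dimensions is closed if, in every representation of $0$, each summand lies in the lineality space of its cone. Here such a representation means that $w^\sigma\in F\cap\Omega_\sigma$, $\sum_\sigma w^\sigma=0$ and $\sum_\sigma|w^\sigma|_D=0$. All $w^\sigma$ then lie in the convex cone $F_0=\{w\in F:|w|_D=0\}$, and

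$$-w^\sigma=\sum_{\sigma'\neq\sigma}w^{\sigma'}\in F_0\subset F\cap\Omega_\sigma.$$

Thus $G$ is closed. Being finite-dimensional, it is weakly\* closed.

Let $C=\{x:\langle\xi,x\rangle\geqslant0\ (\forall\xi\in G)\}$. The bipolar theorem gives $N_T(C;0)=-G$. Fix $w^*\in F\setminus\{0\}$ and define the functions by (3.2), with $\psi(x)=|\langle x_0^*,x\rangle|$. A vector $w\in\Omega$ belongs to $F(0)$ exactly when

$$Ew+\theta x_0^*\in G\quad\text{for some }\theta\text{ with }|\theta|\leqslant|w|_D.$$

This holds for $w\in F$. Conversely, it implies that $w=\sum_\sigma w^\sigma$ with $w^\sigma\in F$ and $\sum_\sigma|w^\sigma|_D\leqslant|w|_D$. By (2.1) and (F2), $w\in F$.

Since $Ew^*+|w^*|_Dx_0^*\in G$, the chain (3.3) holds for every feasible $x$ with $f(x)\leqslant0$. Hence $0$ is a Pareto minimizer. □

In lower dimensions there is a further restriction, analogous to Jansson's theorem.

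**Theorem 3.3.** *Let $C=X$ and $\dim X<d$. If a connected component $\Gamma$ of $F(\overline x)\setminus\{0\}$ lies in $\operatorname{int}\Omega$, then it is the only component.*

*Proof.* The set $\Gamma$ is invariant under positive scaling and closed in $F(\overline x)\setminus\{0\}$. It is also relatively open. Indeed, every $w'\in F(\overline x)$ close to $w\in\Gamma$ conforms with $w$, so the segment $[w,w']$ lies in $F(\overline x)\setminus\{0\}$.

Let $\mathcal R$ be the convex set of maps $Rw=\sum_aw_a\xi_a$ with $\xi_a\in\partial\varphi_a(\overline x)$. Then $F(\overline x)=\bigcup_{R\in\mathcal R}(\ker R\cap\Omega)$. Let $\mathcal R'$ consist of the maps whose kernel meets $\Gamma$. It is nonempty, and it is closed because the unit vectors of $\Gamma$ form a compact set.

Take $R\in\mathcal R'$ and a unit vector $w\in\ker R\cap\Gamma$. Note that $-w\notin\Omega$. If $\dim\ker R\geqslant2$, an arc from $w$ to $-w$ in $\ker R\setminus\{0\}$ reaches the boundary of $\Omega$ while still in $\Gamma$, which is impossible. So $\ker R=\mathbb Rw$.

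Every $R'\in\mathcal R$ has a unit kernel vector, since $\dim X<d$. As $R'\to R$, these vectors approach $\{w,-w\}$. After a change of sign they therefore lie in $\Omega$, and hence in $\Gamma$. Thus $\mathcal R'$ is open in $\mathcal R$, and $\mathcal R'=\mathcal R$. Consequently every set $\ker R\cap\Omega$ is a ray generated by an element of $\Gamma$. □

For $D=A$ and $\ell\geqslant1$, the two rays generated by $(\mathbf 1,\mathbf 1,\pm\mathbf 1)$ form a cone satisfying (F1)–(F3). By Theorem 3.3 it cannot be realized with $C=X$ and $\dim X<d$. For this type, the dimension in Theorem 3.1 is therefore optimal.

The following corollaries determine how far the conclusion of [9, Theorem 3.3] can be strengthened.

**Corollary 3.4.** *Let $s\in L\cap D$ and $\dim X\geqslant d$. A set $\Sigma\subset\{w\in\Omega:\tau_s=1\}$ equals $\Lambda_s(\overline x)$ for some problem of type $D$ on $X$, at a local Pareto minimizer satisfying (CQI), if and only if $\Sigma$ is nonempty and compact, $S(w)=L$ on $\Sigma$, and every $\Sigma\cap\Omega_\sigma$ is convex.*

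*Proof.* Under (CQI), the unit vectors of $F(\overline x)$ form a nonempty compact set on which all $\tau_k$ are positive. Together with (F2), this gives necessity.

For sufficiency, apply Theorem 3.1 to $F=\mathbb R_+\Sigma$, which satisfies (F1) and (F2). Suppose $w,w'\in F$ and $w$ conforms with $-w'$. Since $s\in D$, one of the two vectors is zero. If also $w-w'\in\Omega$, then $w'=0$. So (F3) holds. □

**Corollary 3.5.** *Let $r\geqslant 1$, and let $P$ be the underlying space of a nonempty finite simplicial complex. There is a finite-dimensional problem with $r$ convex quadratic objectives and only equality constraints, having a Pareto minimizer at which (CQI) holds and every $\Lambda_s$ is homeomorphic to $P$.*

*Proof.* After a barycentric subdivision, every set of pairwise adjacent vertices spans a simplex. Describe the points of $P$ by their barycentric coordinates $\beta=(\beta_v)$, and put

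$$\mu(\beta)=\big(1,\ \beta,\ (\beta_u-\beta_v)_{(u,v)}\big),$$

where $(u,v)$ runs over the pairs of distinct nonadjacent vertices. Let $J$ index these coordinates, and take $D=J$, $I=\emptyset$ and $F=\mathbb R_+\{(\mathbf 1,\mu(\beta)):\beta\in P\}$. This cone is closed.

If $\beta_u>0$ and $\beta'_v>0$ for such a pair, then $\beta_v=\beta'_u=0$, so $\mu(\beta)$ and $\mu(\beta')$ do not conform. Conforming points therefore lie in a common simplex, and (F2) follows. The constant coordinate of $\mu$ gives (F3) as in the previous proof. Now apply Theorem 3.1 in a Euclidean space. The objectives (3.2) are quadratic because $L\cap D=\emptyset$. □

## 4. The constraint qualification (CQI) and bounded multipliers

According to [9, Theorem 3.2], (CQI) holds at a feasible point if all $\Lambda_s(\overline x)$ are nonempty and bounded. Its proof adds two multiplier inclusions, which is not permitted when the multipliers do not conform. The statement already fails in the plane.

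**Example 4.1.** On $X=C=\mathbb R^2$, with coordinates $(y,t)$, let

$$f_1=-y-t+t^2,\qquad f_2=y-t,\qquad h=y+|t|.$$

On the feasible set $f_1=|t|-t+t^2$, so $0$ is a Pareto minimizer. The multiplier inclusion at $0$ says that

$$\mu=\tau_1-\tau_2,\qquad\tau_1+\tau_2\leqslant|\mu|.$$

Hence $\Lambda_1(0)=\{(1,0,1)\}$ and $\Lambda_2(0)=\{(0,1,-1)\}$. Thus (CQI) fails, and no multiplier has both $\tau_1$ and $\tau_2$ positive. Since only one function is nonsmooth, the generalized gradient of the whole Lagrangian gives the same sets.

The statement also fails for a single smooth objective. Take $r=1$, $p=0$, $\ell=2$ and $D=J$. The three rays generated by $(1,1,1)$ and $\pm(0,1,-1)$ form a cone satisfying (F1)–(F3). Theorem 3.1 yields a minimizer with a unique Kuhn–Tucker multiplier at which (CQI) fails.

For several objectives we can list all the cases.

**Theorem 4.2.** *Let $r\geqslant2$, $p\geqslant0$, $1\leqslant q\leqslant\ell$ and $n=\dim X\leqslant\infty$. Consider problems on $X$ with a feasible point $\overline x$, having $r$ objectives, $p$ active inequalities and $\ell$ equations, of which at most $q$ are nonsmooth at $\overline x$. The following are equivalent.*

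(a) *For some such problem, all $\Lambda_s(\overline x)$ are nonempty and bounded.*

(b) *$r\leqslant2^q(n-\ell)$.*

(c) *For some such problem, with $C=X$ and all $f_k,g_i$ convex and smooth at $\overline x$, the point $\overline x$ is a Pareto minimizer, every $\Lambda_s(\overline x)$ is a singleton, and*

$$|S(w)|\leqslant\lceil r/2^q\rceil<r\qquad(\forall w\in F(\overline x)).$$

*In particular, (CQI) fails for the problem in (c).*

*Proof.* Clearly (c) implies (a).

Assume (a). To prove (b) we may suppose $n<\infty$. We first observe that

$$S(\cdot)\text{ is constant on }P\setminus\{0\}\text{ for every convex cone }P\subset F(\overline x).\tag{4.1}$$

Indeed, if $w,w'\in P\setminus\{0\}$ and $\tau_s>0=\tau'_s$, then the vectors $(w+\gamma w')/\tau_s$, $\gamma>0$, form an unbounded subset of $\Lambda_s(\overline x)$.

Let $w\in F(\overline x)$ have $S=S(w)\neq\emptyset$. Choose $\xi_a\in\partial\varphi_a(\overline x)$, for all $a\in A$, so that the convex cone

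$$P=\Big\{u\in\Omega:-\sum_au_a\xi_a\in N_T(C;\overline x)\Big\}\subset F(\overline x)$$

contains $w$. By (4.1), the vectors $\xi_j$, $j\in J$, are linearly independent. Put $S'=S$ if $S=L$, and otherwise put $S'=S\cup\{k\}$ for some $k\in L\setminus S$. We claim that

$$|S'|+\ell\leqslant n+1.\tag{4.2}$$

If not, the relations $\sum_au_a\xi_a=0$ supported in $S'\cup J$ form a space of dimension at least two. Choose such a relation $u$ that is not a multiple of $w$. When $S\neq L$ we may assume $u_k\geqslant0$. Then $w+\gamma u\in P\setminus\{0\}$ for small $\gamma>0$, and (4.1) forces $u_k=0$.

In either case, $u$ is supported in $S\cup J$. It does not vanish identically on $S$, since the $\xi_j$ are independent. Changing its sign if necessary, assume it has a negative coordinate in $S$. For the largest $\gamma$ with $w+\gamma u\in\Omega$, this vector is a nonzero element of $P$ and $S(w+\gamma u)\neq S$. This contradicts (4.1) and proves (4.2).

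If $S(w)=L$ for some $w\in F(\overline x)$, then $2\leqslant r\leqslant n-\ell+1$, whence $r\leqslant2(n-\ell)$. Otherwise, (4.2) shows that each nonempty $S(w)$ has at most $n-\ell$ elements. By (F2) and (4.1), there are at most $2^q$ such sets. They cover $L$, because all $\Lambda_s(\overline x)$ are nonempty. This proves (b).

Now assume (b), so that $e=\lceil r/2^q\rceil\leqslant n-\ell$. Fix $J_0\subset J$ with $|J_0|=q$. Choose linearly independent continuous linear functionals

$$y_j\ (j\in J),\qquad z_1,\dots,z_{e-1},\qquad t.$$

Partition $L$ into possibly empty classes $L_\sigma$, $\sigma\in\{-1,1\}^{J_0}$, of size at most $e$, with $L_{\mathbf 1}\neq\emptyset$. Write $\sigma^k=\sigma$ for $k\in L_\sigma$. For each nonempty class choose $u_k\in\operatorname{span}\{z_1,\dots,z_{e-1}\}$, $k\in L_\sigma$, whose linear relations are exactly the multiples of $\sum_{k\in L_\sigma}u_k=0$. Define

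$$\begin{aligned}
f_k&=u_k-\sum_{j\in J_0}\sigma^k_jy_j-qt+\|\cdot\|^2, & g_i&=-t,\\
h_j&=y_j+|t|\quad(j\in J_0), & h_j&=y_j\quad(j\in J\setminus J_0).
\end{aligned}\tag{4.3}$$

At a feasible point $x\neq0$,

$$\sum_{k\in L_{\mathbf 1}}f_k(x)=|L_{\mathbf 1}|\big(q(|t(x)|-t(x))+\|x\|^2\big)>0.$$

So $0$ is a Pareto minimizer.

Comparing coefficients, we see that $w\in\Omega$ lies in $F(0)$ exactly when $\sum_k\tau_ku_k=0$, $\mu_j=0$ for $j\notin J_0$, and

$$\mu_j=\sum_k\tau_k\sigma_j^k\quad(j\in J_0),\qquad q\sum_k\tau_k+\sum_i\lambda_i\leqslant\sum_{j\in J_0}|\mu_j|.\tag{4.4}$$

The equations in (4.4) give $|\mu_j|\leqslant\sum_k\tau_k$. The inequality in (4.4) therefore holds exactly when $\lambda=0$ and $S(w)$ lies in a single class. The relation $\sum_k\tau_ku_k=0$ then says that $\tau$ is constant on that class. Thus $F(0)$ consists of one ray for each nonempty class, and (c) follows. □

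An arbitrarily small enlargement of the gradients of the equations restores the theorem. For $\varepsilon>0$, define $\Lambda^\varepsilon_s(\overline x)$ in the same way as $\Lambda_s(\overline x)$, with each $\partial h_j(\overline x)$ replaced by

$$\partial h_j(\overline x)+\varepsilon\big(\partial h_j(\overline x)-\partial h_j(\overline x)\big).\tag{4.5}$$

If the equations are smooth at $\overline x$, then $\Lambda_s^\varepsilon(\overline x)=\Lambda_s(\overline x)$.

**Theorem 4.3.** *Let $\overline x$ be feasible, with $\Lambda_s(\overline x)\neq\emptyset$ for all $s\in L$. Then (CQI) holds at $\overline x$ if and only if there is $\varepsilon>0$ such that all $\Lambda_s^\varepsilon(\overline x)$ are bounded.*

*Proof.* Suppose there is no such $\varepsilon$. Then there are $s\in L$, numbers $\varepsilon_i\downarrow0$ and vectors $w^i\in\Lambda_s^{\varepsilon_i}(\overline x)$ with $\|w^i\|\to\infty$. By Lemma 2.1, a cluster point of $w^i/\|w^i\|$ lies in $F(\overline x)$. It is nonzero and has $\tau_s=0$, so (CQI) fails.

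Conversely, suppose $w'\in F(\overline x)\setminus\{0\}$ has $\tau'_s=0$. Take $w\in\Lambda_s(\overline x)$ and any $\varepsilon>0$. Let $\xi_j,\xi_j'\in\partial h_j(\overline x)$ be the elements used in the inclusions for $w$ and $w'$. If $\mu'_j\neq0$, then for large $\gamma$,

$$\mu_j\xi_j+\gamma\mu'_j\xi'_j=(\mu_j+\gamma\mu'_j)\Big(\xi'_j+\frac{\mu_j}{\mu_j+\gamma\mu_j'}(\xi_j-\xi'_j)\Big),\tag{4.6}$$

and the last factor belongs to the set (4.5). All other terms of the two inclusions combine by convexity. Hence $w+\gamma w'\in\Lambda^\varepsilon_s(\overline x)$ for all large $\gamma$, and this set is unbounded. □

## 5. Optimality conditions

For smooth equations, adding one element from each $\Lambda_s(\overline x)$ gives a multiplier with all $\tau_k$ positive. This summation is used in the proof of [9, Theorem 3.1]. That theorem is true for nonsmooth equations too, since it follows from (CQI) and $F(\overline x)\neq\{0\}$. The next result shows what remains when (CQI) is weakened to nonemptiness of the sets $\Lambda_s(\overline x)$.

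**Theorem 5.1.** *Let $\overline x$ be feasible, let at most $q$ equations be nonsmooth at $\overline x$, and put $\kappa=\min\{q,n-1\}$. If all $\Lambda_s(\overline x)$ are nonempty, then $L$ is covered by at most $2^\kappa$ sets $S(w)$ with $w\in F(\overline x)$. In particular, some $w\in F(\overline x)$ satisfies*

$$|S(w)|\geqslant\lceil r/2^\kappa\rceil.$$

*For every $X$, $r\geqslant1$ and $q\geqslant0$, this bound is best possible, even at Pareto minimizers of problems whose objectives are smooth at $\overline x$.*

*Proof.* Each convex cone $F(\overline x)\cap\Omega_\sigma$ has an element $w^\sigma$ such that $S(w^\sigma)$ contains $S(w)$ for all $w$ in that cone. These sets cover $L$, which gives the bound $2^q$.

Suppose $n<\infty$, and choose $b_j$ in the relative interior of $\partial h_j(\overline x)$ for each $j\in J$. If the $b_j$ span $X^*$, then $\tau=\mathbf 1$, $\lambda=0$ can be completed to an element of $F(\overline x)$, and one set suffices.

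Otherwise, choose a relation $\sum_j\nu_jb_j=0$ whose support $J'$ contains the support of every such relation. The vectors $b_j$, $j\notin J'$, are independent and do not span $X^*$, so $|J\setminus J'|\leqslant n-1$.

Let $w\in F(\overline x)$. For $j\in J'$, use (4.6) with $\mu'_j=\nu_j$ and $\xi'_j=b_j$. As $b_j$ is a relative interior point, the last factor belongs to $\partial h_j(\overline x)$ for large $\gamma$. Thus $w+\gamma(0,0,\nu)\in F(\overline x)$ for large $\gamma$. This vector has the same $\tau$ as $w$, and it has the signs of $\nu$ on $J'$. So $L$ is already covered by those $S(w^\sigma)$ for which $\sigma$ agrees with these signs on $J_0\cap J'$. There are at most $2^{n-1}$ of them.

For sharpness, use (4.3) with $\kappa$ in place of $q$, with $J=J_0$ and $I=\emptyset$, with all $u_k=0$, and with classes of size at most $\lceil r/2^\kappa\rceil$. This requires only $\kappa+1\leqslant n$ independent functionals. As before, $0$ is a Pareto minimizer. By (4.4), a vector $\tau\geqslant0$ extends to a multiplier exactly when its support lies in one class. Hence all $\Lambda_s(0)$ are nonempty, and $|S(w)|\leqslant\lceil r/2^\kappa\rceil$ on $F(0)$. □

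We end by showing that no such loss occurs under the second qualification of [9]. Let $K(\,\cdot\,;\overline x)$ denote the contingent cone. For a nonempty closed convex cone $T\subset K(C;\overline x)$ with polar $T^0$, put

$$C_T(Q;\overline x)=\{v\in T:\varphi_a^0(\overline x;v)\leqslant0\ (a\in L\cup I(\overline x)),\ \ h_j^0(\overline x;v)=0\ (j\in J)\},$$

$$B_T(\overline x)=\bigcup_{w\in\Omega}\big(\Phi(w)+T^0\big).$$

Condition (CQII) for $T$ requires $C_T(Q;\overline x)$ to lie in a closed convex subcone of each $K(Q_s;\overline x)$. It therefore implies

$$C_T(Q;\overline x)\subset\bigcap_{s\in L}K(Q_s;\overline x).\tag{5.1}$$

The following theorem extends [9, Theorem 5.1] to locally Lipschitz equations, for which $B_T(\overline x)$ need not be convex. Related scalar multiplier rules, with Michel–Penot subdifferentials, are due to Ye [16].

**Theorem 5.2.** *If $\overline x$ is a local Pareto minimizer satisfying (5.1), then*

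$$0\in\sum_{k\in L}\partial f_k(\overline x)+\overline{B_T(\overline x)},$$

*where the closure is taken in the weak\* topology. If $B_T(\overline x)$ is weakly\* closed, then $0\in\Phi(w)+T^0$ for some $w\in\Omega$ with $S(w)=L$.*

*Proof.* Take $D=A$, so that $J_0=J$, and suppose the first assertion fails. For each $\sigma\in\{-1,1\}^J$, the set $B_\sigma=\bigcup_{w\in\Omega_\sigma}(\Phi(w)+T^0)$ is a convex cone. The set $\sum_k\partial f_k(\overline x)+\overline{B_\sigma}$ is convex, weakly\* closed, and misses $0$. Strict separation gives $v_\sigma\in X$ with

$$\sum_kf_k^0(\overline x;v_\sigma)<0,\qquad\langle\xi,v_\sigma\rangle\leqslant0\quad(\forall\xi\in B_\sigma).$$

Consequently $h_j^0(\overline x;\sigma_jv_\sigma)\leqslant0$ for all $j$, and $v_\sigma$ belongs to the convex set

$$U=\Big\{v\in T:\varphi_a^0(\overline x;v)\leqslant0\ (a\in L\cup I(\overline x)),\ \sum_kf_k^0(\overline x;v)<0\Big\}.$$

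For $z\in[-1,1]^J$, form the convex combination

$$v(z)=\sum_\sigma\Big(\prod_{j\in J}\frac{1+\sigma_jz_j}{2}\Big)v_\sigma\in U.$$

If $z_j=1$, sublinearity gives $h_j^0(\overline x;v(z))\leqslant0$. If $z_j=-1$, it gives

$$h_j^0(\overline x;v(z))\geqslant-h_j^0(\overline x;-v(z))\geqslant0.$$

The Poincaré–Miranda theorem [11] states that continuous functions on a cube with these signs on opposite faces have a common zero. Hence some $v=v(z)\in U$ lies in $C_T(Q;\overline x)$. When $J=\emptyset$ this is immediate.

By (5.1), $v\in K(Q_s;\overline x)$ for every $s$. Since $\overline x$ locally minimizes the locally Lipschitz function $f_s$ on $Q_s$, we get $f_s^0(\overline x;v)\geqslant0$ for every $s$. This contradicts $v\in U$.

The second assertion follows from the identity $\partial f_k(\overline x)+\tau_k\partial f_k(\overline x)=(1+\tau_k)\partial f_k(\overline x)$ for $\tau_k\geqslant0$. □
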